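# Sharp finite-data estimates for the norm of the Koopman operator on Wendland native spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pointwise error bounds for kernel extended dynamic mode decomposition (kEDMD) with Wendland kernels contain the native-space norm of the Koopman operator, which is unknown in practice. The data provide a lower bound through the largest generalized eigenvalue of two kernel matrices. We determine how far this bound can be from the norm, uniformly over smooth diffeomorphisms with bounded derivatives. The answer depends on the parity of the dimension. In even dimensions, the relative error is $O(h^{2\sigma/(4\sigma+1)})$, where $h$ is the fill distance and $\sigma$ is the Sobolev order of the kernel, and this exponent is optimal. In odd dimensions, the data determine the norm only up to an explicit factor, which no method based on finitely many snapshots can improve. We also prove a gap theorem: on large domains in odd dimensions, every map whose Koopman norm is close enough to one is a rigid motion.

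**Mathematics subject classifications (2020).** 37M99, 41A25, 47B32, 47B33, 65D12

## 1. Introduction

The Koopman operator $\mathcal K_Af=f\circ A$ describes a nonlinear map $A$ by its linear action on observables [12]. It underlies many data-driven methods for prediction and control, see the survey [14]. One of them is kEDMD [20], which approximates $\mathcal K_A$ from snapshots $(x_i,A(x_i))$ on a finite set $\mathcal X=\{x_i\}$. Its approximant is $\widehat{\mathcal K}_A=S_{\mathcal X}\mathcal K_A$, where $S_{\mathcal X}$ denotes kernel interpolation.

Köhne, Philipp, Schaller, Schiela and Worthmann [11] showed that $\mathcal K_A$ is bounded on the native spaces of Wendland functions and deduced uniform error bounds for kEDMD. These bounds are proportional to the native-space norm $\|\mathcal K_A\|$, and their multi-step versions contain its powers. By [11, Proposition B.1], this norm is the supremum over all finite sets $\mathcal X$ of
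$$
\kappa_{\mathcal X}(A):=\big\|\mathbf K_{\mathcal X}^{-1/2}\mathbf K_{A(\mathcal X)}\mathbf K_{\mathcal X}^{-1/2}\big\|_{2\to2}^{1/2},
$$
where $\mathbf K_{\mathcal X}$ and $\mathbf K_{A(\mathcal X)}$ are the kernel matrices of the nodes and of their images. In [11, Remark 5.3], this formula is regarded as qualitative and unsuitable for estimating the norm. The alternative discussed there, through Sobolev norms, involves unknown equivalence constants. Since $\kappa_{\mathcal X}(A)$ is computable from the snapshots, we ask how much a single data set reveals about $\|\mathcal K_A\|$.

Several recent works treat neighboring questions. Invariance of native spaces is characterized by a comparison of kernels in [7]. Convergent algorithms and impossibility results for Koopman spectra on native spaces are given in [6], and a posteriori diagnostics in [8]. The native norm of a single function is estimated from samples in [19], using additional regularity of that function. For an operator norm, such regularity is unavailable: the maximizers may oscillate arbitrarily fast or fail to exist. The classical Ritz estimates for isolated eigenvalues [2] therefore give no uniform bound. To our knowledge, no quantitative relation between $\|\mathcal K_A\|$ and $\kappa_{\mathcal X}(A)$ beyond $\kappa_{\mathcal X}(A)\le\|\mathcal K_A\|$ has been available.

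We answer the question for the Wendland function $\phi_{d,k}$, whose native space is $H^\sigma$ with $\sigma=\frac{d+1}2+k$. Uniformly over smooth diffeomorphisms with bounded derivatives, the following holds as the fill distance $h_{\mathcal X}$ tends to zero.

(i) If $d$ is even, then $\|\mathcal K_A\|\le\big(1+Ch_{\mathcal X}^{2\sigma/(4\sigma+1)}\big)\kappa_{\mathcal X}(A)$. The exponent is optimal already for linear maps (Theorems 4.2 and 4.4).

(ii) If $d$ is odd, then $\|\mathcal K_A\|\le(\Gamma+o(1))\kappa_{\mathcal X}(A)$. For self-maps of a domain $\Omega$,
$$
\Gamma^2=\frac{2^{\sigma-1}+\cos\frac{\pi}{n+1}}{2^{\sigma-1}-\cos\frac{\pi}{n+1}},\qquad n=\lceil\operatorname{diam}\Omega\rceil .
$$
On convex domains, no method using finitely many snapshots achieves a smaller factor (Theorems 5.1 and 5.4).

In odd dimensions, we further strengthen the inequality $\|\mathcal K_A\|>1$ of [11, Corollary B.3] to $\|\mathcal K_A\|\ge1+c$, with $c>0$ independent of the non-rigid map $A$ (Theorem 5.6).

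The cause of the dichotomy is the singularity of the kernel at the edge of its support. It adds an oscillating term to the Fourier transform, which is of leading order exactly when $d$ is odd. This expansion is known [4], and the effect of such oscillations on kriging is studied in [15, 17].

Section 2 analyzes the kernel, and Section 3 describes the action of $A$ at high frequencies. Even and odd dimensions are treated in Sections 4 and 5. Section 6 applies the results to kEDMD, and Section 7 concludes. The appendices contain the quoted tools and a geometric lemma.

### Notation

We write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and $\hat\mu(\xi)=\int e^{-ix\cdot\xi}\mu(x)\,dx$. The norm of $H^s=H^s(\mathbb R^d)$ is given by $\|\mu\|_s^2=(2\pi)^{-d}\int\langle\xi\rangle^{2s}|\hat\mu|^2\,d\xi$. Distributions may be complex-valued, and $B(x,r)$ is an open ball. We fix radial nonnegative functions $\varrho,\theta\in C_c^\infty(B(0,1))$ with $\int\varrho=\int\theta^2=1$, and set $\varrho_\varepsilon=\varepsilon^{-d}\varrho(\cdot/\varepsilon)$ and $\theta_\rho=\rho^{-d/2}\theta(\cdot/\rho)$. Positive constants $c,C$ may change from line to line.

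## 2. Wendland functions and their energies

Let $d\ge2$ and $k\in\mathbb N_0$, with $d\ge3$ if $k=0$. With $\mathcal I\phi(r)=\int_r^\infty s\phi(s)\,ds$, the Wendland function is $\phi_{d,k}=\mathcal I^k(1-r)_+^{\lfloor d/2\rfloor+k+1}$. Let $\phi$ be a positive multiple of it and $\Phi=\phi(|\cdot|)$. The multiple affects neither $\|\mathcal K_A\|$ nor $\kappa_{\mathcal X}(A)$. By [18, Theorem 10.35],
$$
c\langle\xi\rangle^{-2\sigma}\le\hat\Phi(\xi)\le C\langle\xi\rangle^{-2\sigma}.\tag{2.1}
$$

### 2.1. The Fourier transform

On $[0,1]$, the function $\phi$ is strictly decreasing and equals a polynomial $p$. By the definition of $\mathcal I$, the lowest odd power in $p$ is $r^{2k+1}$, and $p$ has a zero of exact order $q=\lfloor d/2\rfloor+2k+1$ at $r=1$. We fix a radial $\zeta\in C_c^\infty(\mathbb R^d)$ with $\zeta=1$ on $B(0,2)$ and split
$$
\Phi=\Psi+\Theta,\qquad \Psi(x)=\zeta(x)p(|x|),\qquad\Theta(x)=-\zeta(x)p(|x|)\mathbf 1_{\{|x|>1\}}.
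$$
We include a short proof of the expansion that we need, cf. [4].

**Lemma 2.1.** *The multiple in the definition of $\phi$ can be chosen such that the following holds.*

*(a) If $d$ is even, then $\hat\Psi(\xi)=\langle\xi\rangle^{-2\sigma}\big(1+O(\langle\xi\rangle^{-2})\big)$ and $\hat\Theta(\xi)=O(\langle\xi\rangle^{-2\sigma-1/2})$.*

*(b) If $d$ is odd, then $\hat\Phi(\xi)=\langle\xi\rangle^{-2\sigma}\big(1+2\gamma\cos|\xi|+O(\langle\xi\rangle^{-1})\big)$, where $\gamma=(-1/2)^\sigma$.*

*Proof.* (a) Up to a test function, $\Psi$ is a linear combination of the functions $\zeta(x)|x|^{2j+1}$, $j\ge k$. For large $\xi$, their transforms are nonzero multiples of $|\xi|^{-d-2j-1}$ plus rapidly decreasing terms. Hence $\hat\Psi=c_0|\xi|^{-2\sigma}(1+O(|\xi|^{-2}))$ with $c_0\ne0$.

The transform of the surface measure of the unit sphere has the form $\sum_\pm e^{\pm i|\xi|}a_\pm(|\xi|)$, with symbols $a_\pm$ of order $-(d-1)/2$. Polar coordinates and $q+1$ integrations by parts in the radius give $\hat\Theta=O(|\xi|^{-q-(d+1)/2})$. For even $d$,
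$$
q+\tfrac{d+1}2=2\sigma+\tfrac12.\tag{2.2}
$$
Thus $c_0>0$ by (2.1), and we normalize to $c_0=1$.

(b) The radial Fourier transforms satisfy $\mathcal F_d\phi=\mathcal F_{d-2}\mathcal I\phi$ [18, Chapter 9]. Hence $\hat\Phi(\xi)$ is a positive multiple of $\hat g(|\xi|)$, where $g$ is the even extension to $\mathbb R$ of $\mathcal I^{\sigma-1}(1-r)_+^\sigma$.

The lowest odd term of $g$ at $0$ is $(-1)^\sigma\sigma|r|^{2\sigma-1}/(2\sigma-1)!!$. Its leading term at $1$ is $\sigma!\,(1-r)_+^{2\sigma-1}/(2\sigma-1)!$. So $g$ is a piecewise polynomial of class $C^{2\sigma-2}$, and $g^{(2\sigma-1)}$ jumps by $(-2)^\sigma\sigma!$ at $0$ and by $\sigma!$ at $\pm1$. Integration by parts yields
$$
\hat g(s)=(is)^{-2\sigma}\sigma!\,\big((-2)^\sigma+2\cos s\big)+O(s^{-2\sigma-1}),
$$
which is the claim after division by $2^\sigma\sigma!$. ∎

### 2.2. Energies of distributions

With this normalization, we define the *energy* of $\mu\in H^{-\sigma}$ by
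$$
E(\mu)=(2\pi)^{-d}\int\hat\Phi\,|\hat\mu|^2\,d\xi .
$$
For a measure, it equals $\iint\Phi(x-y)\,d\mu(x)\,d\bar\mu(y)$. The forms $E_\Psi$ and $E_\Theta$ are defined in the same way. By (2.1), $E^{1/2}$ is an equivalent norm on $H^{-\sigma}$.

For $Z\subset\mathbb R^d$, let $\mathcal M(Z)$ be the closed span of $\{\delta_x:x\in Z\}$ in $H^{-\sigma}$. If $Z$ is open, then $C_c^\infty(Z)$ is dense in $\mathcal M(Z)$. If $Z$ is bounded, then weakly null sequences in $\mathcal M(Z)$ tend to zero in $H^s$ for every $s<-\sigma$. We set
$$
\tau_n=2^{1-\sigma}\cos\frac\pi{n+1},\qquad n\in\mathbb N.
$$
For odd $d$, the numbers $\pm\tau_n$ are the extreme eigenvalues of $\gamma B_n$, where $B_n$ is the adjacency matrix of the path with $n$ vertices.

**Lemma 2.2.** *(a) If $d$ is even, or if $\operatorname{supp}\mu$ has diameter at most $1/2$, then*
$$
\big|E(\mu)-\|\mu\|_{-\sigma}^2\big|\le C\|\mu\|_{-\sigma-1/4}^2 .
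$$
*(b) Let $d$ be odd and let $\Omega$ be open with $\operatorname{diam}\Omega\le n$. If $\mu_j\rightharpoonup0$ in $\mathcal M(\Omega)$, then*
$$
\big|E(\mu_j)-\|\mu_j\|_{-\sigma}^2\big|\le\tau_n\|\mu_j\|_{-\sigma}^2+o(1).
$$

*Proof.* (a) By Lemma 2.1, only the multiplier $\langle\xi\rangle^{-2\sigma}\cos|\xi|$ in odd dimensions needs attention. Its convolution kernel is smooth off the unit sphere, because this holds for the wave propagator $\cos|D|$ and $\langle D\rangle^{-2\sigma}$ is pseudolocal. For supports of diameter at most $1/2$, this kernel can be replaced by a fixed test function.

(b) By density, we may assume $\mu_j\in C_c^\infty(\Omega)$. All moments of $\mu_j$ tend to zero. After subtracting a combination of fixed test functions with coefficients tending to zero, we may assume that the moments of order at most $k$ vanish.

Then $|\xi|^{-k-1}\hat\mu_j\to0$ uniformly on bounded sets, and $|\xi|^{2k+2-2\sigma}=|\xi|^{1-d}$ is locally integrable. So we may replace $\langle\xi\rangle$ by $|\xi|$ and drop the remainder in Lemma 2.1(b), at a cost of $o(1)$. In polar coordinates, it remains to show for each unit vector $e$ that
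$$
\Big|\int_{\mathbb R}2\gamma\cos(s)\,|\hat g(s)|^2\,ds\Big|\le\tau_n\int_{\mathbb R}|\hat g(s)|^2\,ds,\qquad\hat g(s)=(is)^{-k-1}\hat\mu_j(se).
$$
Here $g$ is the $(k+1)$-fold primitive of the projection of $\mu_j$ onto $\mathbb Re$. By the moment conditions, it is supported in an interval $[r_0,r_0+n]$.

The estimate is now an inequality of Boas and Kac [5]. Indeed, set $\mathbf g(r)=(g(r),\dots,g(r+n-1))^\top$. The two integrals equal $2\pi\int_{r_0}^{r_0+1}\gamma\,\mathbf g^*B_n\mathbf g\,dr$ and $2\pi\int_{r_0}^{r_0+1}|\mathbf g|^2\,dr$, respectively. ∎

## 3. The Koopman norm and its finite-data approximation

### 3.1. A variational description

Let $\Omega_X,\Omega_Y\subset\mathbb R^d$ be bounded Lipschitz domains with native spaces $\mathcal N(\Omega_X)$ and $\mathcal N(\Omega_Y)$. For $A:\Omega_X\to\Omega_Y$, we write $\|\mathcal K_A\|$ for the norm of $\mathcal K_A:\mathcal N(\Omega_Y)\to\mathcal N(\Omega_X)$. The push-forward is denoted by $A_*$, so that $A_*\delta_x=\delta_{A(x)}$.

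Node sets $\mathcal X\subset\Omega_X$ are finite and nonempty, with fill distance $h_{\mathcal X}=\sup_{x\in\Omega_X}\operatorname{dist}(x,\mathcal X)$. By [11, Proposition B.1] and density,
$$
\|\mathcal K_A\|^2=\sup_{0\ne\mu\in\mathcal M(\Omega_X)}\frac{E(A_*\mu)}{E(\mu)},\qquad
\kappa_{\mathcal X}(A)^2=\max_{0\ne\mu\in\mathcal M(\mathcal X)}\frac{E(A_*\mu)}{E(\mu)}.\tag{3.1}
$$
Taking adjoints shows that $\kappa_{\mathcal X}(A)$ is also the native-space norm of $\widehat{\mathcal K}_A$.

For a fixed map with finite norm, (3.1) implies $\kappa_{\mathcal X}(A)\to\|\mathcal K_A\|$ as $h_{\mathcal X}\to0$. A guarantee for an unknown map requires uniformity over a class.

**Definition 3.1.** A set $\mathfrak A$ of $C^\infty$-diffeomorphisms of $\mathbb R^d$ with $A(\Omega_X)\subset\Omega_Y$ is *admissible* if $\sup_{A\in\mathfrak A}\big(\|D^jA\|_\infty+\|D^j(A^{-1})\|_\infty\big)<\infty$ for every $j\ge1$.

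Flow maps of smooth differential equations over bounded time intervals are covered, since the vector field may be cut off away from the relevant trajectories.

Below, constants may depend on $d,k,\Omega_X,\Omega_Y$ and $\mathfrak A$, but not on $A\in\mathfrak A$ or $\mathcal X$. The operators $A_*$ and $A_*^{-1}$ are uniformly bounded on each $H^s$, so
$$
c\le\kappa_{\mathcal X}(A)\le\|\mathcal K_A\|\le C.\tag{3.2}
$$

**Lemma 3.2.** *If $h_{\mathcal X}$ is small enough, then for every $\mu\in C_c^\infty(\Omega_X)$ there is $\mu_{\mathcal X}\in\mathcal M(\mathcal X)$ with $E(\mu-\mu_{\mathcal X})\le Ch_{\mathcal X}^{2\sigma}\|\mu\|_0^2$.*

*Proof.* The functional $\mu_{\mathcal X}(f)=\int\mu\,S_{\mathcal X}f\,dx$ depends only on $f|_{\mathcal X}$ and thus lies in $\mathcal M(\mathcal X)$. The projection $S_{\mathcal X}$ is orthogonal in the native inner product. Hence the sampling inequality (A1) of Appendix A gives
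$$
|(\mu-\mu_{\mathcal X})(f)|\le\|\mu\|_0\|f-S_{\mathcal X}f\|_{L^2(\Omega_X)}\le Ch_{\mathcal X}^\sigma\|\mu\|_0\|f\|_\sigma,\qquad f\in H^\sigma.\qquad∎
$$

### 3.2. High frequencies

The action of $A_*$ at high frequencies is governed by
$$
a_A(x,\xi)=\frac{\langle DA(x)^{-\top}\xi\rangle^{-2\sigma}}{|\det DA(x)|},\qquad
w_A=\max_{x\in\overline{\Omega}_X}\frac{\|DA(x)\|_{2\to2}^{2\sigma}}{|\det DA(x)|}.
$$
We have $\|A_*\mu\|_{-\sigma}^2=\big((\langle D\rangle^{-2\sigma}A_*\mu)\circ A,\mu\big)_{L^2}$ and $A_*\mu=(\mu/|\det DA|)\circ A^{-1}$. The change-of-variables rule (A3) therefore yields
$$
\|A_*\mu\|_{-\sigma}^2=\operatorname{Re}\big(a_A(x,D)\mu,\mu\big)_{L^2}+O\big(\|\mu\|_{-\sigma-1/2}^2\big).\tag{3.3}
$$

**Lemma 3.3.** *For $A\in\mathfrak A$ and $\mu\in\mathcal M(\Omega_X)$,*
$$
\|A_*\mu\|_{-\sigma}^2\le w_A\|\mu\|_{-\sigma}^2+C\|\mu\|_{-\sigma-1/4}^2 .
$$

*Proof.* We may assume $\mu\in C_c^\infty(\Omega_X)$. Let $(\psi_j)_{j\ge0}$ be a nonnegative dyadic partition of unity in $\xi$. Choose smooth functions $0\le\chi_j\le1$ that equal one on $\Omega_X$, vanish at distance at least $2^{-j/2}$ from $\Omega_X$, and satisfy $|\partial^\alpha\chi_j|\le C_\alpha2^{j|\alpha|/2}$. Then $\chi(x,\xi)=\sum_j\chi_j(x)\psi_j(\xi)$ belongs to $S^0_{1,1/2}$.

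We have $\langle\xi\rangle^{2\sigma}a_A(x,\xi)\le w_A+C\operatorname{dist}(x,\Omega_X)+C\langle\xi\rangle^{-2}$. Hence, for $C_1$ large enough, the symbol
$$
r(x,\xi)=\chi(x,\xi)\Big[\big(w_A+C_1\langle\xi\rangle^{-1/2}\big)\langle\xi\rangle^{-2\sigma}-a_A(x,\xi)\Big]\in S^{-2\sigma}_{1,1/2}
$$
is nonnegative. The sharp Gårding inequality (A4) gives $\operatorname{Re}(r(x,D)\mu,\mu)_{L^2}\ge-C\|\mu\|_{-\sigma-1/4}^2$. Only points $x\in\Omega_X$ enter this inner product, and there $\chi=1$. The claim follows from (3.3). ∎

Wave packets show that $w_A$ is almost attained.

**Lemma 3.4.** *For $A\in\mathfrak A$ and all sufficiently small $\varepsilon>0$, there is $\mu\in C_c^\infty(\Omega_X)$ with*
$$
E(\mu)=1,\qquad\|\mu\|_0\le C\varepsilon^{-\sigma},\qquad E(A_*\mu)\ge w_A-C\varepsilon^{1/2}.
$$

*Proof.* Choose $x_*\in\overline\Omega_X$ and a unit vector $e$ with $|DA(x_*)^{-\top}e|^{-2\sigma}/|\det DA(x_*)|=w_A$. Let $\rho=\varepsilon^{1/2}$. By (A2), there is a ball $B(x_0,\rho)\subset\Omega_X$ with $|x_0-x_*|\le C\rho$. Set
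$$
\mu(x)=\varepsilon^{-\sigma}\theta_\rho(x-x_0)e^{ie\cdot x/\varepsilon}.
$$
For $x\in B(x_0,\rho)$ and $\xi=e/\varepsilon+\eta/\rho$, we have
$$
|\varepsilon^{-2\sigma}a_A(x,\xi)-w_A|\le C\rho\langle\eta\rangle^{4\sigma+1}.
$$
This follows from the mean value theorem if $|\eta|\le1/(2\rho)$, and from the boundedness of $a_A$ otherwise.

Since $\hat\theta$ decreases rapidly, the integral defining $a_A(x,D)\mu$ gives $(a_A(x,D)\mu,\mu)_{L^2}=w_A+O(\rho)$. In the same way, $\|\mu\|_{-\sigma}^2=1+O(\rho)$ and $\|\mu\|_{-\sigma-1/4}^2=O(\rho)$. Both $\mu$ and $A_*\mu$ have small supports. Hence (3.3) and Lemma 2.2(a) give $E(\mu)=1+O(\rho)$ and $E(A_*\mu)=w_A+O(\rho)$. It remains to normalize. ∎

## 4. Even dimensions

### 4.1. A uniform rate

In even dimensions, a small deformation changes the energy only slightly, however oscillatory the distribution is.

**Lemma 4.1.** *Let $d$ be even and let $T_t$ be the flow of a vector field $v\in C_b^\infty(\mathbb R^d,\mathbb R^d)$. Then*
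$$
|E((T_t)_*\mu)-E(\mu)|\le Ct^{1/2}E(\mu),\qquad\mu\in H^{-\sigma},\quad0\le t\le1,
$$
*uniformly for $v$ in bounded subsets of $C_b^\infty$.*

*Proof.* Let $\mu$ be a test function and $\mu_t=(T_t)_*\mu$, so that $\partial_t\mu_t=-\operatorname{div}(v\mu_t)$. The operator $u\mapsto\langle D\rangle^{-\sigma}\operatorname{div}(v\langle D\rangle^\sigma u)$ equals $v\cdot\nabla$ plus an operator of order zero. Its symmetric part is thus bounded on $L^2$, and Gronwall's inequality gives
$$
\big|\|\mu_t\|_{-\sigma}^2-\|\mu\|_{-\sigma}^2\big|\le Ct\|\mu\|_{-\sigma}^2 .
$$
The equation also gives $\|\mu_t-\mu\|_{-\sigma-1}\le Ct\|\mu\|_{-\sigma}$. By interpolation, $\|\mu_t-\mu\|_{-\sigma-1/2}\le Ct^{1/2}\|\mu\|_{-\sigma}$.

By Lemma 2.1(a), the form $E-\|\cdot\|_{-\sigma}^2$ has a multiplier of size $O(\langle\xi\rangle^{-2\sigma-1/2})$. Its values at $\mu_t$ and $\mu$ therefore differ by at most $C\|\mu_t-\mu\|_{-\sigma-1/2}(\|\mu_t\|_{-\sigma}+\|\mu\|_{-\sigma})$. ∎

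The lemma implies that small translates of an almost maximizer in (3.1) are again almost maximizers, so we can mollify. This use of translations is in the spirit of Savaré's regularity argument [16].

**Theorem 4.2.** *Let $d$ be even and let $\mathfrak A$ be admissible. There is $C>0$ such that, for all $A\in\mathfrak A$ and all node sets $\mathcal X\subset\Omega_X$,*
$$
\kappa_{\mathcal X}(A)\le\|\mathcal K_A\|\le\Big(1+Ch_{\mathcal X}^{\frac{2\sigma}{4\sigma+1}}\Big)\kappa_{\mathcal X}(A).
$$

*Proof.* By (3.2), we may assume that $h=h_{\mathcal X}$ is small. Set $\varepsilon=h^{4\sigma/(4\sigma+1)}$, so that $(h/\varepsilon)^{2\sigma}=\varepsilon^{1/2}$. Define
$$
Q(\mu)=\|\mathcal K_A\|^2E(\mu)-E(A_*\mu).
$$
This Hermitian form is nonnegative on $\mathcal M(\Omega_X)$, so $Q^{1/2}$ is a continuous seminorm there.

**Step 1.** *Splitting an almost maximizer.* If $T_t$ is the flow of $v$, then $A\circ T_t\circ A^{-1}$ is the flow of $(DA\,v)\circ A^{-1}$. Applying Lemma 4.1 to both flows gives
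$$
|Q((T_t)_*\mu)-Q(\mu)|\le Ct^{1/2}E(\mu).\tag{4.1}
$$
Choose $\mu_0\in C_c^\infty(\Omega_X)$ with $E(\mu_0)=1$ and $Q(\mu_0)\le\varepsilon^{1/2}$. Transport it for a time $C\varepsilon$ along the inward flow from (A2). This yields $\mu_1$ with $1/2\le E(\mu_1)\le2$, whose support has distance greater than $\varepsilon$ from the complement of $\Omega_X$.

Translations are flows of constant fields. By (4.1), each translate $\mu_1(\cdot-y)$ with $|y|\le\varepsilon$ satisfies $Q\le C\varepsilon^{1/2}$, and it lies in $\mathcal M(\Omega_X)$. Let $\mu_2=\varrho_\varepsilon*\mu_1$ and $\mu_3=\mu_1-\mu_2$. The triangle inequality for $Q^{1/2}$ gives
$$
Q(\mu_2)+Q(\mu_3)\le C\varepsilon^{1/2}.
$$
Moreover, $\langle\xi\rangle^\sigma|\hat\varrho(\varepsilon\xi)|\le C\varepsilon^{-\sigma}$ and $|1-\hat\varrho(\varepsilon\xi)|\le C|\varepsilon\xi|^{1/4}$. Hence
$$
\|\mu_2\|_0\le C\varepsilon^{-\sigma},\qquad\|\mu_3\|_{-\sigma-1/4}^2\le C\varepsilon^{1/2}.
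$$

**Step 2.** *A regular almost maximizer.* We claim that there is $\mu\in C_c^\infty(\Omega_X)$ with
$$
E(\mu)=1,\qquad\|\mu\|_0\le C\varepsilon^{-\sigma},\qquad Q(\mu)\le C\varepsilon^{1/2}.\tag{4.2}
$$
At least one of $E(\mu_2)$ and $E(\mu_3)$ is at least $1/8$. In the first case, we normalize $\mu_2$. In the second case, Lemmas 2.2(a) and 3.3 give
$$
\|\mathcal K_A\|^2E(\mu_3)=Q(\mu_3)+E(A_*\mu_3)\le w_AE(\mu_3)+C\varepsilon^{1/2}.
$$
Thus $\|\mathcal K_A\|^2\le w_A+C\varepsilon^{1/2}$, and the wave packet from Lemma 3.4 satisfies (4.2).

**Step 3.** *Discretization.* By Lemma 3.2, $E(\mu-\mu_{\mathcal X})\le C(h/\varepsilon)^{2\sigma}=C\varepsilon^{1/2}$. In particular, $E(\mu_{\mathcal X})\ge1/2$, and
$$
\tfrac12\big(\|\mathcal K_A\|^2-\kappa_{\mathcal X}(A)^2\big)\le Q(\mu_{\mathcal X})\le2Q(\mu)+2Q(\mu-\mu_{\mathcal X})\le C\varepsilon^{1/2}.
$$
Together with (3.2), this proves the theorem. ∎

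**Remark 4.3.** The only properties of the kernel used here are (2.1) and $\langle\xi\rangle^{2\sigma}\hat\Phi(\xi)=1+O(\langle\xi\rangle^{-1/2})$. The estimate therefore also holds for Matérn kernels in every dimension $d\ge2$. We do not claim that it is optimal for them.

### 4.2. Optimality of the exponent

We stretch a small ball until its diameter slightly exceeds the support radius of the kernel. The two tips of the image then interact through $\Theta$. This raises the norm before the grid can detect it.

**Theorem 4.4.** *Let $d$ be even, $\Omega_X=B(0,1/4)$, $\Omega_Y=B(0,1)$ and $\mathcal X_\delta=\delta\mathbb Z^d\cap\Omega_X$. There are $b,c>0$ such that the linear maps*
$$
A_t=\operatorname{diag}\big(2(1+t),b,\dots,b\big),\qquad0\le t\le1/2,
$$
*form an admissible set and, for all sufficiently small $\delta>0$,*
$$
\sup_{0\le t\le1/2}\frac{\|\mathcal K_{A_t}\|}{\kappa_{\mathcal X_\delta}(A_t)}\ge1+c\,h_{\mathcal X_\delta}^{\frac{2\sigma}{4\sigma+1}}.
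$$

*Proof.* Let $0<b\le1$. Write $A=A_t$, $L=2(1+t)$, $w=w_A=L^{2\sigma-1}b^{1-d}$ and $\xi=(\xi_1,\xi')$. Set
$$
G(\mu)=\int\langle\xi'\rangle^2\langle\xi\rangle^{-2\sigma-2}|\hat\mu(\xi)|^2\,d\xi .
$$

**Step 1.** *We fix $b$ such that, for all $t$ and all finite measures $\mu$ supported in $\Omega_X$,*
$$
cG(\mu)\le wE(\mu)-E_\Psi(A_*\mu)\le CG(\mu).\tag{4.3}
$$
Let $\Psi_1=\Psi+\varrho_{\varepsilon_0}*\Theta$ with $\varepsilon_0<1/2$. This kernel agrees with $\Phi$ on $\Omega_X-\Omega_X$. By Lemma 2.1(a),
$$
|\hat\Phi-\hat\Psi_1|=|\hat\Theta|\,|1-\hat\varrho(\varepsilon_0\xi)|\le C\varepsilon_0^{1/2}\langle\xi\rangle^{-2\sigma}.
$$
So we can fix $\varepsilon_0$ such that $\hat\Psi_1>0$. Note that $\hat\Psi_1$ has the same expansion as $\hat\Psi$. The middle term of (4.3) equals $w(2\pi)^{-d}\int m|\hat\mu|^2\,d\xi$, where
$$
m(\xi)=\hat\Psi_1(\xi)-L^{-2\sigma}\hat\Psi(\xi_1/L,\xi'/b).
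$$
For fixed $b$, the expansions give $|m|\le C\langle\xi'\rangle^2\langle\xi\rangle^{-2\sigma-2}$. This proves the upper bound.

For the lower bound, we use constants independent of $b$. The expansions provide $M\ge1$ such that
$$
m(\xi)\ge u^{-\sigma}-\max\{\tilde u,1/M\}^{-\sigma},\qquad u=|\xi|^2+M,\qquad\tilde u=\xi_1^2+\frac{L^2}{b^2}|\xi'|^2-M .
$$
We have $\tilde u-u\ge3|\xi'|^2/b^2-2M$. This is always at least $-2M$, and it is at least $\langle\xi'\rangle^2/2$ if $|\xi'|\ge b\sqrt M$. Consequently,
$$
m(\xi)\ge c\langle\xi'\rangle^2\langle\xi\rangle^{-2\sigma-2}-C\langle\xi_1\rangle^{-2\sigma-2}\mathbf 1_{\{|\xi'|<b\sqrt M\}}.\tag{4.4}
$$
Since $\mu$ is supported in $\Omega_X$, the function $\hat\mu(\xi_1,\cdot)$ equals its convolution with a fixed Schwartz function. By the Cauchy–Schwarz inequality,
$$
\sup_{|\eta|\le\sqrt M}|\hat\mu(\xi_1,\eta)|^2\le C\int\langle\xi'\rangle^{-2\sigma}|\hat\mu(\xi_1,\xi')|^2\,d\xi'.
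$$
As $\langle\xi\rangle\le\langle\xi_1\rangle\langle\xi'\rangle$, the negative term in (4.4) contributes at most $Cb^{d-1}G(\mu)$. A sufficiently small $b$ gives (4.3).

**Step 2.** *If $t=c_1\delta^{4\sigma/(4\sigma+1)}$ with $c_1$ small, then $\kappa_{\mathcal X_\delta}(A_t)^2\le w$ for small $\delta$.*

Let $\mu=\sum_i\alpha_i\delta_{x_i}\in\mathcal M(\mathcal X_\delta)$. Parseval's identity on the period cell $[2\pi/\delta,4\pi/\delta]^d$ gives $G(\mu)\ge c\delta^{2\sigma-d}|\alpha|^2$.

Suppose that $x,y\in\Omega_X$ and $|Ax-Ay|>1$. Then $|Ax|>(1-t)/2$, which is equivalent to
$$
L^2\big(\tfrac1{16}-|x|^2\big)+(L^2-b^2)|x'|^2<t .
$$
Thus $x$, and likewise $y$, lies in one of two boxes with side lengths $Ct,C\sqrt t,\dots,C\sqrt t$. Since $t\ge\delta$ for small $\delta$, these boxes contain at most $Ct^{(d+1)/2}\delta^{-d}$ nodes. Also $|\Theta(Ax-Ay)|\le Ct^q$, because $|Ax-Ay|\le1+t$. By the Cauchy–Schwarz inequality and (2.2),
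$$
|E_\Theta(A_*\mu)|\le Ct^{2\sigma+1/2}\delta^{-d}|\alpha|^2\le Cc_1^{2\sigma+1/2}G(\mu).
$$
For small $c_1$, (4.3) yields $E(A_*\mu)\le wE(\mu)$.

**Step 3.** *For small $t>0$, we have $\|\mathcal K_{A_t}\|^2\ge w+ct^{1/2}$.*

Let $U$ be a small ball around $(1/4,0,\dots,0)$. For $y\in U$ and small $t$, the points $x^\pm(y)=\big(\pm(\frac14-ty_1),\sqrt t\,y'\big)$ lie in $\Omega_X$. For $y,z\in U$,
$$
|Ax^+(y)-Ax^-(z)|=1+t\psi(y,z)+O(t^2),\qquad\psi(y,z)=1-2(y_1+z_1)+\tfrac{b^2}2|y'-z'|^2 .
$$
Hence $t^{-q}\Theta(Ax^+(y)-Ax^-(z))$ converges uniformly to $\beta\psi_+^q$ for some $\beta\ne0$.

Fix an integer $J\ge\sigma+1$. The function $\psi$ changes sign on $U\times U$ as $y_1$ varies, so $\psi_+^q$ is not a polynomial in $y_1$ there. The distribution $\partial_{y_1}^J\partial_{z_1}^J\psi_+^q=\partial_{y_1}^{2J}\psi_+^q$ is therefore nonzero. We can thus choose real $f_0,g_0\in C_c^\infty(U)$ such that $f=\partial_1^Jf_0$ and $g=\partial_1^Jg_0$ satisfy
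$$
\beta\iint\psi_+^q(y,z)f(y)g(z)\,dy\,dz>0 .
$$
Define $\mu\in C_c^\infty(\Omega_X)$ by $\mu(x^+(y))=f(y)$ and $\mu(x^-(z))=g(z)$, and by zero elsewhere. The maps $x^\pm$ have Jacobian $V=t^{(d+1)/2}$. By (2.2),
$$
E_\Theta(A_*\mu)\ge cV^2t^q=cVt^{2\sigma+1/2}.
$$
Next, bound negative powers of $\langle\xi\rangle$ by those of $|\xi_1|$ and substitute $\eta=(t\xi_1,\sqrt t\,\xi')$. The resulting integrals converge, because $\hat f$ and $\hat g$ contain the factor $\eta_1^J$. This gives
$$
E(\mu)\le CVt^{2\sigma},\qquad G(\mu)\le CVt^{2\sigma+1}.
$$
By (4.3), $E(A_*\mu)-wE(\mu)\ge E_\Theta(A_*\mu)-CG(\mu)\ge ct^{1/2}E(\mu)$ for small $t$.

The theorem follows from Steps 2 and 3, since $h_{\mathcal X_\delta}\le C\delta$. ∎

## 5. Odd dimensions

Throughout this section, $d\ge3$ is odd. We set
$$
n_X=\lceil\operatorname{diam}\Omega_X\rceil,\qquad n_Y=\lceil\operatorname{diam}\Omega_Y\rceil,\qquad
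\Gamma=\Big(\frac{1+\tau_{n_Y}}{1-\tau_{n_X}}\Big)^{1/2}.
$$
Note that $\Gamma=1$ exactly when both diameters are at most one.

### 5.1. The norm up to the factor $\Gamma$

**Theorem 5.1.** *Let $\mathfrak A$ be admissible. There is a function $\omega$ with $\omega(h)\to0$ as $h\to0$ such that, for all $A\in\mathfrak A$ and all node sets $\mathcal X\subset\Omega_X$,*
$$
\kappa_{\mathcal X}(A)\le\|\mathcal K_A\|\le\big(\Gamma+\omega(h_{\mathcal X})\big)\kappa_{\mathcal X}(A).
$$

*Proof.* Let $A_j\in\mathfrak A$, $h_{\mathcal X_j}\to0$ and $\kappa_j=\kappa_{\mathcal X_j}(A_j)$. By (3.2), it suffices to prove $\|\mathcal K_{A_j}\|^2\le\Gamma^2\kappa_j^2+o(1)$ along a subsequence.

Choose $\mu_j\in\mathcal M(\Omega_X)$ with $E(\mu_j)=1$ and $E(A_{j*}\mu_j)=\|\mathcal K_{A_j}\|^2+o(1)$. Passing to a subsequence, we may assume that $\mu_j\rightharpoonup\mu$ and that $A_j$ converges uniformly on $\Omega_X$. Then $A_{j*}\mu$ converges strongly. Indeed, this holds for point masses, and the operators $A_{j*}$ are uniformly bounded.

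Let $\nu_j=\mu_j-\mu$. Both $\nu_j$ and $A_{j*}\nu_j$ are bounded in $H^{-\sigma}$ and tend to zero in $H^{-\sigma-1/4}$, so both are weakly null. Hence
$$
1=E(\mu)+E(\nu_j)+o(1),\qquad\|\mathcal K_{A_j}\|^2=E(A_{j*}\mu)+E(A_{j*}\nu_j)+o(1).\tag{5.1}
$$
The distance of $\mu$ to $\mathcal M(\mathcal X_j)$ tends to zero, so $E(A_{j*}\mu)\le\kappa_j^2E(\mu)+o(1)$. Lemmas 2.2(b) and 3.3 give
$$
E(A_{j*}\nu_j)\le(1+\tau_{n_Y})\,w_{A_j}\|\nu_j\|_{-\sigma}^2+o(1)\le\Gamma^2w_{A_j}E(\nu_j)+o(1).
$$
Finally, apply Lemma 3.2 to the wave packet of Lemma 3.4 with $\varepsilon=h_{\mathcal X_j}^{1/2}$. This shows $w_{A_j}\le\kappa_j^2+o(1)$. Inserting these estimates into (5.1) and using $\Gamma\ge1$ completes the proof. ∎

### 5.2. Optimality of the factor

At high frequencies, the energy couples a wave to its translate by one unit.

**Lemma 5.2.** *Let $|e|=1$ and $\mu=\lambda^\sigma e^{i\lambda e\cdot x}g$. As $\lambda\to\infty$,*
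$$
E(\mu)=\|g\|_0^2+2\gamma\operatorname{Re}\Big(e^{i\lambda}\int g(x+e)\overline{g(x)}\,dx\Big)+o(1),
$$
*uniformly for $g$ in bounded subsets of the Schwartz space.*

*Proof.* We have $E(\mu)=(2\pi)^{-d}\int\lambda^{2\sigma}\hat\Phi(\lambda e+\eta)|\hat g(\eta)|^2\,d\eta$. By Lemma 2.1(b),
$$
\lambda^{2\sigma}\hat\Phi(\lambda e+\eta)-1-2\gamma\cos(\lambda+e\cdot\eta)
$$
tends to zero locally uniformly in $\eta$. It is also bounded by $C\langle\eta\rangle^{2\sigma}$. Plancherel's theorem gives the claim. ∎

**Proposition 5.3.** *Let $T_t$ be the flow of $v\in C_b^\infty(\mathbb R^d,\mathbb R^d)$. Let $n\ge2$, $|e|=1$ and $z_j=z+je\in\Omega_X$ for $1\le j\le n$. Suppose that $e\cdot(v(z_{j+1})-v(z_j))=\beta\ne0$ for $1\le j<n$. Then*
$$
\liminf_{t\downarrow0}\|\mathcal K_{T_t}\|^2\ge\frac{1+\tau_n}{1-\tau_n}.
$$

*Proof.* Let $\alpha\in\mathbb R^n$ be a unit eigenvector of $\gamma B_n$ for the eigenvalue $-\tau_n$. Set $s=\pi/|\beta|$ and $\lambda=s/t$. For small $\rho>0$, define
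$$
g=\sum_{j=1}^n\alpha_je^{-i\lambda j}\theta_\rho(\cdot-z_j),\qquad\mu=\lambda^\sigma e^{i\lambda e\cdot x}g .
$$
Lemma 5.2 gives $E(\mu)\to1-\tau_n$ as $t\downarrow0$. Moreover, $(T_t)_*\mu=\lambda^\sigma e^{i\lambda e\cdot x}\tilde g$, where
$$
\tilde g(x)=e^{i\lambda e\cdot(T_{-t}(x)-x)}\,g(T_{-t}(x))\det DT_{-t}(x).
$$
The functions $\tilde g$ are bounded in the Schwartz space, and $\tilde g-e^{-is\,e\cdot v}g\to0$ in $L^2$. By Lemma 5.2, $E((T_t)_*\mu)$ converges to
$$
1+2\gamma\sum_{j=1}^{n-1}\alpha_j\alpha_{j+1}\int\theta_\rho(y)^2\cos\big(s\,e\cdot(v(z_{j+1}+y)-v(z_j+y))\big)\,dy .
$$
As $\rho\to0$, each integral tends to $-1$, so this expression tends to $1+\tau_n$. Now apply (3.1). ∎

**Theorem 5.4.** *Let $\Omega_X=\Omega_Y=\Omega$ be convex and let $\mathcal X\subset\Omega$ be finite. There are smooth diffeomorphisms $A_j$ that equal the identity near $\mathcal X$ and outside a compact subset of $\Omega$, converge to the identity in $C^\infty$, and satisfy*
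$$
\kappa_{\mathcal X}(A_j)=1,\qquad\lim_{j\to\infty}\|\mathcal K_{A_j}\|=\Gamma .
$$
*In particular, Theorem 5.1 fails on $\Omega$ with any constant smaller than $\Gamma$.*

*Proof.* Let $n=\lceil\operatorname{diam}\Omega\rceil$. For $n=1$, take the identity. Otherwise, $\Omega$ contains a segment of length $n-1$. After a small shift, we obtain points $z_j=z+je\in\Omega\setminus\mathcal X$, $1\le j\le n$, with $|e|=1$.

Choose a field $v\in C_c^\infty(\Omega\setminus\mathcal X,\mathbb R^d)$ with $v(z_j)=je$, and let $A_j=T_{1/j}$. Proposition 5.3 gives $\liminf\|\mathcal K_{A_j}\|\ge\Gamma$. For every fixed node set $\mathcal X'$, we have $\kappa_{\mathcal X'}(A_j)\to1$. Applying Theorem 5.1 with increasingly fine sets $\mathcal X'$ gives $\limsup\|\mathcal K_{A_j}\|\le\Gamma$.

For the last assertion, take node sets $\mathcal X_i$ with $h_{\mathcal X_i}\to0$. For each of them, choose such a map with $\|A-\operatorname{id}\|_{C^i}\le1/i$ and $\|\mathcal K_A\|\ge\Gamma-1/i$. These maps form an admissible set. ∎

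**Remark 5.5.** The obstruction applies to other estimators as well. Consider any deterministic method that evaluates $A$ and its derivatives at finitely many points, possibly chosen adaptively. Suppose that it returns a valid upper bound for $\|\mathcal K_A\|$ on a $C^\infty$-neighborhood of the identity. Apply Theorem 5.4 to the points that it selects for $A=\operatorname{id}$. The method cannot distinguish $A_j$ from the identity, so it must return at least $\Gamma$, although $\|\mathcal K_{\operatorname{id}}\|=1$.

### 5.3. A gap above one

The preceding results show that $A\mapsto\|\mathcal K_A\|$ is discontinuous at the identity. On sufficiently large domains, its range omits a whole interval. The next theorem requires no bounds on the derivatives of $A$.

**Theorem 5.6.** *Assume that every point of $\Omega_X$ has distance one from some point of $\Omega_X$, which holds if $\operatorname{diam}\Omega_X>2$. There is $c=c(d,k,\Omega_X)>0$ such that every $C^2$-diffeomorphism $A$ of $\Omega_X$ onto its image either is the restriction of a Euclidean isometry or satisfies $\|\mathcal K_A\|\ge1+c$.*

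*Proof.* Suppose that $\|\mathcal K_A\|^2\le1+\eta$, where $(1-\gamma^2)(1+\eta)<1$. Let $s(y)$ be the smallest singular value of $DA(y)$, and consider the open set
$$
\mathcal G=\Big\{y\in\Omega_X:\ \frac{s(y)^{2\sigma}}{|\det DA(y)|}>(1-\gamma^2)(1+\eta)\Big\}.
$$

**Step 1.** *If $y\in\mathcal G$, $x\in\Omega_X$ and $|x-y|=1$, then $|A(x)-A(y)|=1$.*

Suppose not. Let $e=x-y$, fix a small $\rho>0$, and let $\lambda\to\infty$ through $2\pi\mathbb N$. For $z\in\{x,y\}$, set $\mu_z(u)=\lambda^\sigma e^{i\lambda e\cdot u}\theta_\rho(u-z)$. By Lemma 5.2, $\mu=\mu_y-\gamma\mu_x$ satisfies $E(\mu)\to1-\gamma^2$.

Both $\mu_x$ and $\mu_y$ are weakly null. So are their images, since $A_*$ is bounded on $\mathcal M(\Omega_X)$. The kernel $\Phi$ is smooth near $A(x)-A(y)$, whose length is neither zero nor one. Hence the mixed term in $E(A_*\mu)$ tends to zero. With $\nu=A_*\mu_y$, Lemma 2.2(a) and interpolation give
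$$
E(A_*\mu)\ge\|\nu\|_{-\sigma}^2+o(1)\ge\|\nu\|_0^2\Big(\frac{\|\nu\|_0}{\|\nu\|_1}\Big)^{2\sigma}+o(1).
$$
A change of variables and the chain rule show that
$$
\|\nu\|_0^2=\lambda^{2\sigma}\int\frac{\theta_\rho(u-y)^2}{|\det DA(u)|}\,du,\qquad
\frac{\|\nu\|_1}{\|\nu\|_0}\le\frac\lambda{\inf_{B(y,\rho)}s}+O(1).
$$
Letting first $\lambda\to\infty$ and then $\rho\to0$ yields $(1+\eta)(1-\gamma^2)\ge s(y)^{2\sigma}/|\det DA(y)|$. This contradicts $y\in\mathcal G$.

**Step 2.** *If $\mathcal G\ne\emptyset$, then $A$ is an isometry.*

By Step 1 and Lemma B.1, $DA(y)$ is orthogonal for every $y\in\mathcal G$. Conversely, every point with an orthogonal Jacobian belongs to $\mathcal G$. Thus $\mathcal G$ is also closed in the connected set $\Omega_X$. So $DA$ is orthogonal everywhere, and $A$ is the restriction of a Euclidean isometry.

**Step 3.** *For small $\eta$, the set $\mathcal G$ is nonempty.*

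In this step, $o(1)$ refers to $\eta\to0$ and is uniform in $A$. As in [11, Corollary B.3], we use two-point sets. Inserting $\delta_x\pm\delta_y$ into (3.1) gives
$$
\phi(0)\pm\phi(|A(x)-A(y)|)\le(1+\eta)\big(\phi(0)\pm\phi(|x-y|)\big).
$$
As $r\to0$, the difference $\phi(0)-\phi(r)$ is asymptotic to a positive multiple of $r$ if $k=0$, and of $r^2$ otherwise. The inequality with the minus sign therefore implies $\|DA\|_{2\to2}\le1+\eta$.

Fix a closed axis-parallel cube $W\subset\Omega_X$ of side length $r\le1/2$. Since $\phi$ is strictly decreasing on $[0,1]$, the inequality with the plus sign gives $|A(x)-A(y)|\ge(1-o(1))r$ whenever $|x-y|=r$. Integrating along segments that join opposite faces, we see that the mean of $|\partial_iA|^2$ over $W$ is at least $1-o(1)$ for each $i$.

At some $y\in W$, the squared singular values of $DA(y)$ thus sum to at least $d-o(1)$. Each singular value is at most $1+\eta$, so all of them equal $1+o(1)$. Hence $y\in\mathcal G$ for small $\eta$. ∎

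In even dimensions there is no such gap, because Lemma 4.1 gives $\|\mathcal K_{T_t}\|\le1+Ct^{1/2}$.

## 6. Error bounds and examples

For even $d$, set $\Gamma=1$ and $\omega(h)=Ch^{2\sigma/(4\sigma+1)}$. Let $P_{\mathcal X}=\|I-S_{\mathcal X}\|_{\mathcal N(\Omega_X)\to C_b(\Omega_X)}$. This is the supremum of the power function, which depends only on the kernel and the nodes. We can now replace the unknown norm in [11, Theorems 3.4 and 3.6] by its finite-data approximation.

**Corollary 6.1.** *Let $\mathfrak A$ be admissible and $A\in\mathfrak A$. For $n=1$, and for all $n\in\mathbb N$ if $\Omega_X=\Omega_Y$,*
$$
\big\|\mathcal K_A^n-\widehat{\mathcal K}_A^n\big\|_{\mathcal N(\Omega_Y)\to C_b(\Omega_X)}\le\big(\Gamma+\omega(h_{\mathcal X})\big)\,P_{\mathcal X}\sum_{i=1}^n\kappa_{\mathcal X}(A)^i .
$$

*Proof.* We have
$$
\mathcal K_A^n-\widehat{\mathcal K}_A^n=\sum_{i=0}^{n-1}\mathcal K_A^{n-1-i}(I-S_{\mathcal X})\mathcal K_A\widehat{\mathcal K}_A^i .
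$$
The Koopman operator is a contraction in the supremum norm, so the $i$-th summand has norm at most $P_{\mathcal X}\|\mathcal K_A\|\kappa_{\mathcal X}(A)^i$. Apply Theorem 4.2 or 5.1. ∎

The two systems simulated in [11] lie on different sides of the dichotomy.

### 6.1. Duffing oscillator

Here $d=2$. For $k=1,2,3$, Theorem 4.2 gives relative errors $O(h_{\mathcal X}^{5/11})$, $O(h_{\mathcal X}^{7/15})$ and $O(h_{\mathcal X}^{9/19})$, respectively. These bounds are uniform over bounded time steps.

### 6.2. Lorenz system

Here $d=3$ and $\sigma=k+2$. Let $\Omega_X=(0,1)^3$ and let $\Omega_Y$ be a slightly larger concentric cube, so that $n_X=n_Y=2$.

The first component of the vector field $v$ is $10(x_2-x_1)$. Hence $(x-y)\cdot(v(x)-v(y))$ is close to $-10$ for unit-distance pairs $x,y\in\Omega_X$ near $(1,0,0)$ and the origin. Proposition 5.3 gives a lower bound for the norm of the flow map $T_t$, and Theorem 5.1 gives the matching upper bound as in the proof of Theorem 5.4. Therefore
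$$
\lim_{t\downarrow0}\|\mathcal K_{T_t}\|^2=\frac{2^{k+2}+1}{2^{k+2}-1},
$$
which equals $9/7$ for $k=1$. In contrast, $\kappa_{\mathcal X}(T_t)\to1$ for every fixed data set.

## 7. Conclusions

We have determined the worst-case accuracy with which two kernel matrices reproduce the Koopman norm on Wendland native spaces. In even dimensions, the relative error tends to zero with the optimal exponent $2\sigma/(4\sigma+1)$. In odd dimensions, the factor $\Gamma$ remains, and on convex domains it cannot be reduced by any use of finitely many snapshots.

The resulting kEDMD error bounds have explicit leading constants. Their remainders still depend on a priori bounds for the derivatives of the dynamics, and we have not obtained a rate for the remainder in odd dimensions. The optimality statements concern classes of maps, so the convergence may be faster for an individual map.

## Appendix A. Results quoted from the literature

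Let $\Omega$ be a bounded Lipschitz domain.

**(A1)** *Sampling inequality* [1, Theorem 4.1]. For $\sigma>d/2$, there are $C,h_0>0$ such that $\|u\|_{L^2(\Omega)}\le Ch_{\mathcal X}^\sigma\|u\|_{H^\sigma(\Omega)}$ whenever $u|_{\mathcal X}=0$ and $h_{\mathcal X}\le h_0$.

**(A2)** *Inward field* [9, Section 2]. There are a smooth compactly supported field $v$ and $c,t_0>0$ such that $B(x+tv(x),2ct)\subset\Omega$ for $x\in\Omega$ and $0<t\le t_0$. Since its flow satisfies $T_t(x)=x+tv(x)+O(t^2)$, we also have $B(T_t(x),ct)\subset\Omega$ for $x\in\overline\Omega$ and small $t>0$.

The class $S^m_{1,\vartheta}$ consists of the symbols with $|\partial_\xi^\alpha\partial_x^\beta a|\le C_{\alpha\beta}\langle\xi\rangle^{m-|\alpha|+\vartheta|\beta|}$. We write $a(x,D)u(x)=(2\pi)^{-d}\int e^{ix\cdot\xi}a(x,\xi)\hat u(\xi)\,d\xi$. Besides the usual composition and Sobolev mapping properties, we use the following facts, see [13, Chapters 2 and 3] and [10, Theorems 18.1.17 and 18.6.7]. Their constants are uniform on bounded sets of symbols and admissible sets of maps.

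**(A3)** *Change of variables.* If $a\in S^m_{1,0}$, then $u\mapsto\big(a(x,D)(u\circ A^{-1})\big)\circ A$ is a pseudodifferential operator. Its symbol is $a(A(x),DA(x)^{-\top}\xi)$ modulo $S^{m-1}_{1,0}$.

**(A4)** *Sharp Gårding inequality.* If $0\le a\in S^m_{1,1/2}$, then $\operatorname{Re}(a(x,D)u,u)_{L^2}\ge-C\|u\|_{m/2-1/4}^2$ for all Schwartz functions $u$.

## Appendix B. Maps that preserve unit distances

By the theorem of Beckman and Quarles [3], a self-map of $\mathbb R^d$, $d\ge2$, that preserves all unit distances is an isometry. We need a version that involves only the neighborhoods of two points.

**Lemma B.1.** *Let $d\ge3$, let $A$ be a $C^1$-diffeomorphism on an open set $\Omega$, and let $x,y\in\Omega$ with $|x-y|=1$. Suppose that $|A(x')-A(y')|=1$ for all $x'$ near $x$ and $y'$ near $y$ with $|x'-y'|=1$. Then $DA(x)$ and $DA(y)$ are orthogonal.*

*Proof.* Let the hypothesis hold on $B(x,\rho)\times B(y,\rho)$ with $\rho<1$. Let $U$ be the cap of unit vectors $e$ with $y+e\in B(x,\rho)$.

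For $e\in U$, the function $y'\mapsto|A(y+e)-A(y')|^2$ is constant near $y$ on the unit sphere around $y+e$. Hence $DA(y)^\top(A(y+e)-A(y))$ is parallel to $e$. It follows that
$$
A(y+e)-A(y)=\frac{Me}{|Me|},\qquad M=\pm DA(y)^{-\top},\tag{B.1}
$$
where the sign is constant on $U$ by continuity.

Let $V$ be the set of all $v$ with $0<|v|<\rho$ such that $|e-v|=1$ for some $e\in U$. This set is open and nonempty. For $v\in V$, put
$$
\tilde v=A(y+v)-A(y),\qquad u=\frac{2v}{|v|^2},\qquad\tilde u=\frac{2M^\top\tilde v}{|\tilde v|^2}.
$$
For $e\in U$, the condition $|e-v|=1$ means $u\cdot e=1$. By the hypothesis and (B.1), it implies $\tilde u\cdot e=|Me|$. So the quadratic form $|Me|^2-(\tilde u\cdot e)^2$ vanishes on a relatively open part of the cone $|e|^2=(u\cdot e)^2$.

Since $|u|>1$, this part of the cone is given by $z_d=|z'|$ in suitable linear coordinates. As $|z'|$ is not a rational function on any open subset of $\mathbb R^{d-1}$, a quadratic form vanishing there is a multiple of $|z'|^2-z_d^2$. Hence, for some $\alpha\in\mathbb R$,
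$$
M^\top M-\alpha I=\tilde u\tilde u^\top-\alpha uu^\top .
$$
The right-hand side has rank at most $2<d$. So $\alpha$ is an eigenvalue of $M^\top M$, and in particular $\alpha\ne0$. If the right-hand side is nonzero, its range contains $u$ and thus $v$.

As $\alpha$ runs through the eigenvalues, the ranges of $M^\top M-\alpha I$ are finitely many proper subspaces. They cannot cover the open set $V$. Therefore $M^\top M=\alpha I$ for some $\alpha$, and $DA(y)$ is a multiple of an orthogonal matrix. By symmetry, so is $DA(x)$.

Now (B.1) reads $A(y+e)=A(y)+Re$ with $R$ orthogonal. Thus $DA(x)$ preserves lengths on $(x-y)^\perp$ and is therefore orthogonal. Exchanging $x$ and $y$ completes the proof. ∎

## References

[1] R. Arcangéli, M. C. López de Silanes, J. J. Torrens. An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. *Numer. Math.* 107 (2007).

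[2] I. Babuška, J. Osborn. Eigenvalue problems. In *Handbook of Numerical Analysis II*, North-Holland, 1991.

[3] F. S. Beckman, D. A. Quarles. On isometries of Euclidean spaces. *Proc. Amer. Math. Soc.* 4 (1953).

[4] M. Bevilacqua, T. Faouzi, R. Furrer, E. Porcu. Estimation and prediction using generalized Wendland covariance functions under fixed domain asymptotics. *Ann. Statist.* 47 (2019).

[5] R. P. Boas, M. Kac. Inequalities for Fourier transforms of positive functions. *Duke Math. J.* 12 (1945).

[6] N. Boullé, M. J. Colbrook, G. Conradie. Convergent methods for Koopman operators on reproducing kernel Hilbert spaces. arXiv:2506.15782.

[7] M. Colbrook, R. Moldenhauer, F. M. Philipp, M. Schaller, K. Worthmann. Koopman operators on function spaces: invariance, compactness, and self-adjointness. arXiv:2611.38208.

[8] G. Conradie, N. Boullé, J.-C. Loiseau, S. L. Brunton, M. J. Colbrook. Trustworthy Koopman operator learning: invariance diagnostics and error bounds. arXiv:2603.15091.

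[9] A. Ern, J.-L. Guermond. Mollification in strongly Lipschitz domains with application to continuous and discrete de Rham complexes. *Comput. Methods Appl. Math.* 16 (2016).

[10] L. Hörmander. *The Analysis of Linear Partial Differential Operators III*. Springer, 1985.

[11] F. Köhne, F. M. Philipp, M. Schaller, A. Schiela, K. Worthmann. $L^\infty$-error bounds for approximations of the Koopman operator by kernel extended dynamic mode decomposition. arXiv:2403.18809.

[12] B. O. Koopman. Hamiltonian systems and transformation in Hilbert space. *Proc. Natl. Acad. Sci. USA* 17 (1931).

[13] H. Kumano-go. *Pseudo-Differential Operators*. MIT Press, 1981.

[14] I. Mezić, J. Cortés, K. Worthmann, M. Lazar, A. Lederer. Koopman operator theory: fundamentals, control, and applications. arXiv:2607.01819.

[15] E. Porcu, V. Zastavnyi, M. Bevilacqua, X. Emery. Stein hypothesis and screening effect for covariances with compact support. *Electron. J. Stat.* 14 (2020).

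[16] G. Savaré. Regularity results for elliptic equations in Lipschitz domains. *J. Funct. Anal.* 152 (1998).

[17] M. L. Stein. The screening effect in kriging. *Ann. Statist.* 30 (2002).

[18] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

[19] T. Wenzel, A. Tokmak, C. Fiedler. Reliable sampling-based RKHS norm estimation via superconvergence. arXiv:2605.20091.

[20] M. O. Williams, C. W. Rowley, I. G. Kevrekidis. A kernel-based approach to data-driven Koopman spectral analysis. arXiv:1411.2260.
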